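# The Oracle Complexity of Path Following in Nonconvex Parametric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many derivative evaluations are needed to follow a continuous curve of $\epsilon$-stationary points of $f+\lambda\Omega$ on $\mathbb R^d$ without convexity. Suppose that the $p$th derivatives are $L$-Lipschitz and that the gradients point outward beyond radius $R$, so that such a curve exists. For $d\ge3$ and $K=R(L/\epsilon)^{1/p}$ above a constant, the complexity lies between $(cK)^d$ and $(CK)^d$, where $c$ and $C$ depend only on $p$. Exhaustive search is therefore optimal up to a constant in the base. The lower bound holds for randomized algorithms, for the ridge penalty, and for merely deciding which of two known local minimizers the curve reaches. We then allow the path to jump. Let $p\in\{1,2\}$, let $\Delta$ bound the objectives on their initial level sets, and let $Q=\Delta L^{1/p}\epsilon^{-(p+1)/p}$ be large. With $18\sqrt Q$ jumps, $O(Q^{3/2})$ evaluations suffice in every dimension. With a sufficiently small multiple of $\sqrt Q$ jumps, the number required is exponential in $d$.

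## 1 Introduction

Regularized estimation, multi-objective optimization and homotopy methods all require solving a family of problems

$$P(\lambda):\qquad \min_{x\in\mathbb R^d}\ F_\lambda(x):=f(x)+\lambda\,\Omega(x),\qquad \lambda\in\Lambda=[\lambda_{\min},\lambda_{\max}].$$

Grid search solves selected members of the family one at a time. Path following instead traces a curve of solutions, usually by integrating a differential equation.

For convex $f$ and strongly convex $\Omega$, Liu and Grigas [12] gave global guarantees for path following. Their methods return a continuous path on which $\|\nabla F_\lambda\|\le\epsilon$. They use $O(1/\epsilon)$ Hessian evaluations, or $O(1/\sqrt\epsilon)$ under more smoothness, with no explicit dependence on the dimension.

Neither the differential equation nor this accuracy criterion requires convexity. Without convexity, the curve of stationary points may fold back in $\lambda$. Continuation methods follow it around the folds, and a degree argument shows that it reaches the other end of $\Lambda$ [1, 5, 17]. The classical alternative is to jump to another branch [10].

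This leads to two questions. What does it cost the best possible method to follow the curve? How often must an efficient method jump?

Lower bounds for general nonlinear equations do not settle these questions. They rest on the difficulty of finding even one solution, whereas descent finds an approximate stationary point of each $F_\lambda$ at a dimension-free cost. We show that connecting these points is nevertheless as hard as exhaustive search.

### 1.1 Contributions

Our first result is the worst-case complexity of continuous path following. Assume $L$-Lipschitz $p$th derivatives and outward gradients beyond radius $R$. For $d\ge3$ and large $K=R(L/\epsilon)^{1/p}$, the complexity is $(\Theta(K))^d$ (Proposition 2.4 and Theorem 3.1). For fixed $d$, $L$ and $R$ it is thus $\Theta(\epsilon^{-d/p})$. The lower bound concerns a one-bit question, so it is not caused by the size of the output.

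The construction has two further consequences.

- Negative curvature of a large constant times $\epsilon/R$ already forces exponential cost. A small constant times $\epsilon/R$ can be removed by regularization (Remark 3.3).
- The standard minimization homotopy can be exponentially long for every starting point in a ball of radius $cR$. This happens on a function that has a single stationary point and is easy for gradient descent (Theorem 3.2).

Our second result locates the number of jumps at which the problem becomes tractable. For $p\in\{1,2\}$ and under a level-set bound $\Delta$, the threshold has order $\sqrt Q$, where $Q=\Delta L^{1/p}\epsilon^{-(p+1)/p}$ (Theorems 4.2 and 4.3). For Lipschitz Hessians this is $\epsilon^{-3/4}$ jumps. The lower bound holds on problems that do have a path without jumps.

### 1.2 Related Literature

**Convex solution paths.** Exact paths of support vector machines and of the lasso can have exponentially many pieces [7, 13]. Approximate convex paths need only polynomially many pieces in $1/\epsilon$ [8, 13, 15]. Bounds on total derivative evaluations appear in [6, 12].

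**Continuation and stationary points.** Existence of a connecting branch follows from Browder's theorem [3]. Goldberg, Papadimitriou and Savani [9] proved that computing the outcome of a general fixed-point homotopy is PSPACE-complete. Their maps are not required to be gradients. For a single nonconvex minimization problem, the dimension-free cost of an $\epsilon$-stationary point is $\Theta(Q)$ [4]. We know of no earlier matching bounds for following stationary points, or for the number of jumps.

**Sources of the techniques.** The vector field in Lemma 3.6 follows the tube construction of Hirsch, Papadimitriou and Vavasis [11], which Rubinstein [16] adapted to the Euclidean norm. That field is not a gradient. The new step is to realize it as a partial gradient on a corrugated hypersurface that every continuous path must cross. The use of a small, fast oscillation for this purpose is in the spirit of Nash [14]. The two counting arguments in Section 4.1 adapt those of [2] and [8].

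### 1.3 Organization

Section 2 defines paths and gives the upper bound by exhaustive search. Section 3 proves the matching lower bound. Section 4 treats jumps. Appendix A constructs the curve used in the lower bounds.

### 1.4 Notation

We use the Euclidean norm and the operator norms it induces, and write $[n]=\{1,\dots,n\}$. Positive constants $c$ and $C$ depend only on the integer $p\ge1$ and may change between occurrences. Smooth means $C^\infty$. Throughout,

$$r:=(\epsilon/L)^{1/p},\qquad K:=R/r,\qquad Q:=\Delta/(\epsilon r).$$

## 2 Characterization and Existence of Stationary Paths

Along a differentiable curve of stationary points,

$$\nabla^2F_\lambda(x)\,\dot x+\dot\lambda\,\nabla\Omega(x)=0 .$$

When the Hessian is positive definite, one can solve for $\dot x$ and take $\lambda$ monotone, as in [12]. In general $\dot\lambda$ changes sign, and our definition allows this.

**Definition 2.1.** An *$\epsilon$-accurate arc* is a continuous map $[0,1]\to\mathbb R^d\times\Lambda$ whose values $(x,\lambda)$ all satisfy $\|\nabla F_\lambda(x)\|\le\epsilon$. It is a *continuous path* if it starts at $\lambda_{\max}$ and ends at $\lambda_{\min}$. A *path with $J$ jumps* consists of $J+1$ such arcs whose $\lambda$-ranges cover $\Lambda$.

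A query at $x$ returns the values and the first $p$ derivatives of $f$ and $\Omega$ at $x$. We count queries in the worst case. The lower bounds remain valid if a query returns all derivatives.

**Assumption 2.2.** For every $\lambda\in\Lambda$, the $p$th derivative of $F_\lambda$ is $L$-Lipschitz.

**Assumption 2.3.** For every $\lambda\in\Lambda$, we have $\langle\nabla F_\lambda(x),x\rangle\ge0$ whenever $\|x\|\ge R$.

**Proposition 2.4.** *Under Assumptions 2.2 and 2.3, an $\epsilon$-accurate continuous path exists, and a deterministic algorithm finds one with at most $(1+8K)^d$ queries.*

*Proof.* Let $B$ be the closed ball of radius $R$. Browder's theorem [3] states that, for continuous $\Phi:B\times\Lambda\to B$, the set $\{(x,\lambda):\Phi(x,\lambda)=x\}$ has a connected subset meeting both ends of $\Lambda$. Apply it to the projection of $x-\nabla F_\lambda(x)$ onto $B$. By Assumption 2.3, the fixed points are stationary.

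Query a maximal $r/4$-separated subset of $B$, which has at most $(1+8K)^d$ points. Within distance $r/4$ of a queried point, Taylor's formula gives $\nabla F_\lambda$ to accuracy $\epsilon/4$. A partition of unity then gives a known continuous function $\hat g(x,\lambda)$ with the same accuracy on $B\times\Lambda$.

The relatively open set $\{\|\hat g\|<\epsilon/2\}$ contains the connected set above. It therefore contains a polygonal arc joining the two ends, and any such arc is $\epsilon$-accurate. ∎

## 3 Continuous Paths and Complexity Analysis

We first state the main result. The parameter $\rho$ limits the nonconvexity, and $\rho=\infty$ gives the bound that matches Proposition 2.4.

**Theorem 3.1.** *There is $c>0$ with the following property. Let $d\ge3$, $L,R,\epsilon>0$ and $\rho\in(0,\infty]$. Put $K_\rho=\min\{K,\rho R/\epsilon\}$, and suppose $cK_\rho\ge2$. Let $\Omega(x)=\frac12\|x\|^2$. Then there are an interval $\Lambda=[0,\lambda_{\max}]$, points $x_A\ne x_B$, and a finite family of smooth functions $f$ satisfying Assumptions 2.2 and 2.3, such that:*

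1. *For each $f$, we have $\nabla^2f\succeq-\rho I$, the function $F_{\lambda_{\max}}$ is strongly convex, and the local minimizers of $f$ are exactly $x_A$ and $x_B$.*
2. *Each $f$ has a destination in $\{x_A,x_B\}$: every $\epsilon$-accurate continuous path ends within distance $\|x_A-x_B\|/10$ of it.*
3. *A randomized algorithm that names the destination of every $f$ with probability at least $2/3$ needs more than $(cK_\rho)^d$ queries.*

Homotopy methods usually draw the center of the penalty at random [5, 17]. The next result shows that this need not shorten the path.

**Theorem 3.2.** *In the setting of Theorem 3.1 with $\rho=\infty$, there is a smooth $f$ satisfying both assumptions whose only stationary point is its global minimizer, and for which the following hold for every $a$ with $\|a\|\le cR$.*

1. *Gradient descent from $a$, with a suitable constant step, finds an $\epsilon$-stationary point of $f$ within $CK$ steps.*
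2. *Every continuous curve of exact solutions of $\nabla f(x)+\lambda(x-a)=0$, $\lambda\ge0$, from $\lambda_{\max}$ to $0$ has length at least $r(cK)^d$ in $x$.*

*Remark 3.3.* Theorem 3.1 gives $2^d$ queries once $K\ge C$ and $\rho\ge C\epsilon/R$. This order of $\rho$ is sharp. Suppose that $\nabla^2F_\lambda\succeq-\rho I$ with $\rho=\epsilon/(4R)$. Then $F_\lambda+\rho\|x\|^2$ is strongly convex. By Assumption 2.3, its $\epsilon/4$-stationary points have norm below $R$, so they are $\epsilon$-stationary for $F_\lambda$. Convex path following then applies, under its usual smoothness assumptions.

The choice $\lambda_{\min}=0$ is immaterial, since replacing $f$ by $f-\lambda_0\Omega$ only translates $\Lambda$.

### 3.1 The Hard Functions

We work at accuracy $1/8$ and rescale at the end. Fix an integer $\kappa\ge2$. Write $x=(t,y)$ and $y=(z,w)\in\mathbb R\times\mathbb R^{d-2}$. The following lemma, proved in Appendix A, packs a long tube into a region of radius $O(\kappa)$.

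**Lemma 3.4.** *There are $\ell\ge2000\kappa^{d-1}$, $Z\in[\kappa,C\kappa]$ and a smooth unit-speed curve $\gamma:\mathbb R\to\mathbb R^{d-1}$ with these properties.*

1. *Its $z$-coordinate is nondecreasing, and its $w$-part has norm at most $C\kappa$. Moreover, $\gamma(s)=(s,0)$ for $s\le20$ and $\gamma(s)=(Z+s-\ell,0)$ for $s\ge\ell-20$.*
2. *Each $y$ at distance less than $5$ from the curve has a unique representation $y=\gamma(s)+v$ with $v\perp\gamma'(s)$ and $\|v\|<5$. The maps $s(y)$ and $v(y)$ are smooth. Their derivatives of each positive order are bounded by a constant depending only on that order.*
3. *With $q:=\|v\|$, we have $\nabla q=v/q$ for $q>0$, and $\nabla s=\alpha\gamma'(s)$ for some $\alpha=\alpha(y)\in[\frac12,2]$.*

**The background.** Fix a smooth odd function $\zeta$ with $\zeta=1$ on $[1,\infty)$ and $\zeta'>0$ on $(-1,1)$. Put $u(z)=\int_0^z\zeta$. For $\sigma\in[0,1]$, let

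$$U_\sigma(y)=u(z)+\sqrt{1+\|w\|^2}+\sigma\,[\,u(z-Z-50)-u(z-Z)\,].$$

Then $\|\nabla U_\sigma\|\le2$, and $\partial_zU_\sigma=1$ for $1\le z\le Z-1$. The only stationary point of $U_0$ is the origin. The stationary points of $U_1$ lie on the axis $w=0$: minimizers at $z=0$ and $z=Z+50$, and a saddle at $z=Z$.

**The tubes.** Fix smooth functions as follows. Their shapes do not depend on $d$ or $\kappa$, except that the two ramps of $m_0$ are translated apart.

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and has support in $(-2,2)$.
- $\psi$ vanishes on $[3,\infty)$. Its derivative lies in $[0,3]$, equals $3$ on $[1,2]$, and vanishes on $[0,\frac12]$. Thus $|\psi|\le9$.
- $\beta$ equals $-6$ on $[0,1]$ and $6$ on $[2,3]$. It is nonnegative on $[3,4]$ and vanishes on $[4,\infty)$.
- $m_0:\mathbb R\to[0,1]$ equals $1$ on $[-2,\ell+2]$, vanishes outside $[-32,\ell+32]$, and has $|m_0'|\le1/20$.

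Let $N=512\kappa^{d-1}$. For $j\in[N]$, put

$$s_j=10+3j\in[13,\ell-11],\qquad m_j(s)=m_0(s)\bigl(1-\chi(2(s-s_j))\bigr).$$

We say that $m_0$ is *intact* and that $m_j$ is *broken* at $s_j$. For $j\in\{0,\dots,N\}$, define

$$W_j(t,y)=\chi(t)\,m_j(s)\Bigl[\psi(q)+\frac{\beta(q)}{\nu}\Bigl(2t\sin\nu s-\tfrac12\sin2\nu s\Bigr)\Bigr]$$

for $y$ within distance $5$ of the curve, and $W_j=0$ elsewhere. The absolute constant $\nu$ is chosen so that

$$\frac3\nu\,\bigl\|\nabla_y\bigl(m_j(s)\beta(q)\bigr)\bigr\|\le\frac18\qquad\text{for all }j. \tag{3.1}$$

**The sum.** Take levels $t_1<\dots<t_n$ spaced at least $5$ apart, and indices $j_1,\dots,j_n\in\{0,\dots,N\}$. Set

$$H(t,y)=U_{\sigma(t)}(y)+\sum_{i=1}^nW_{j_i}(t-t_i,y).$$

In the *one-well* case, $\sigma\equiv0$. In the *two-well* case, $\sigma(t)=\frac12(1+\zeta(t-t_1+4))$, which is $0$ for $t\le t_1-5$ and $1$ for $t\ge t_1-3$.

The $i$th summand is supported in the *slab* $|t-t_i|\le2$, and the slabs are disjoint. The functions $\psi$ and $\beta$ are constant near $q=0$ and vanish for $q\ge4$. Hence $H$ is smooth. By Lemma 3.4 and the chain rule, its derivatives of each positive order are bounded by constants depending only on the order. Let $G$ be such a bound for $\|\nabla H\|$.

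### 3.2 Where a Path Can Go

Call $(t,y)$ *flat* if $\|\nabla_yH(t,y)\|\le1/4$. Call it *bare* if $\nabla_yH(t,y)=\nabla U_{\sigma(t)}(y)$. A point is bare in each of these cases:

- it lies outside the open slabs;
- it is farther than $4$ from the curve;
- it has $s>\ell+32$;
- it lies in slab $i$, with $j_i\ne0$ and $s=s_{j_i}$.

**Lemma 3.5.**

1. *A flat, bare point has $q\le1$. Either $|s|\le1$, or $\sigma(t)>0$ and $s\in[\ell-1,\ell+51]$. If $\sigma(t)=1$, then $s$ is within $1$ of $0$, $\ell$ or $\ell+50$.*
2. *Every flat point has $q\le4$. In particular, $s$ is continuous along any curve of flat points.*
3. *There is $Y\in[\kappa,C\kappa]$ such that $(t,y)$ is flat whenever $\|\nabla_yH+\eta y\|\le1/8$ for some $\eta\in[0,1/(8Y)]$.*

*Proof.* If $\|\nabla U_\sigma\|\le1/4$, then $\|w\|<1$ and $|\partial_zU_\sigma|<1$. The formula for $U_\sigma$ gives part 1, and part 2 follows.

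For part 3, consider the set where $-40\le z\le Z+60$ and $\|w\|$ exceeds its maximum on $\gamma$ by at most $5$. Let $Y$ be the largest norm in this set. Outside it, all points are bare, and the $z$-part or the $w$-part of $\nabla U_\sigma+\eta y$ has norm at least $1/2$. So $y$ lies in the set, and $\eta\|y\|\le1/8$. ∎

The $i$th *section* is the hypersurface $t=t_i+\cos\nu s$. On it, the derivative of the oscillating factor in $W_j$ with respect to $s$ does not oscillate:

$$\frac1\nu\,\partial_s\Bigl(2t\sin\nu s-\tfrac12\sin2\nu s\Bigr)\Big|_{t=\cos\nu s}=2\cos^2\nu s-\cos2\nu s=1. \tag{3.2}$$

A bounded function thus has a constant slope along a tube of any length, provided that the slope is measured on the section. This is the key to the construction.

**Lemma 3.6.** *Let $(t,y)$ be a flat point of section $i$. Then either $j_i\neq0$ and $|s-s_{j_i}|<1$, or $s>\ell-10$. If $\sigma(t)=1$, the second alternative improves to $s>\ell+40$.*

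*Proof.* Suppose that the first alternative fails. Then $m_{j_i}=m_0$ near $s$. By (3.1) and (3.2), $\nabla_yH$ is within $1/8$ of

$$\omega=\nabla U_{\sigma(t)}+m_0\psi'(q)\,\frac vq+\bigl(m_0'\psi(q)+m_0\beta(q)\bigr)\nabla s,$$

where the middle term is zero near $q=0$. It suffices to show that $\|\omega\|\ge1/2$ if $s\le\ell-10$, or if $\sigma(t)=1$ and $s\le\ell+40$. Recall that $q\le4$.

*Case $q\le1$.* If $s\in[-2,\ell+2]$, then $m_0=1$ and $m_0'=0$, so $\langle\omega,\gamma'\rangle\le2-3=-1$. For the other values of $s$ under consideration, the curve is straight and $\partial_zU_{\sigma(t)}=-1$. Then $\langle\omega,\gamma'\rangle\le-1+9/20<-1/2$.

*Case $q\ge1$ and $s\notin[10,\ell-10]$.* The curve is straight and $v=(0,w)$. Hence
$$\langle\omega,v/q\rangle=\frac{q}{\sqrt{1+q^2}}+m_0\psi'(q)\ge\frac12 .$$

*Case $q\ge1$ and $s\in[10,\ell-10]$.* Here $m_0=1$ and $m_0'=0$.

- If $q\in[1,2]$, then $\langle\omega,v/q\rangle\ge3-2=1$.
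- If $q\in[2,3]$, then $\langle\omega,\gamma'\rangle\ge3-2=1$.
- If $q\in[3,4]$, then $\omega=\nabla U_{\sigma(t)}+\beta\nabla s$ with $\beta\ge0$. We have $z\in[6,Z-6]$, and $\gamma$ never descends. So the $z$-component of $\omega$ is at least $1$. ∎

Define the disjoint *cells*
$$\mathcal C_{ij}=\{(t,y):\ |t-t_i|<2,\ q<5,\ |s-s_j|<1\},\qquad i\in[n],\ j\in[N].$$

**Proposition 3.7.** *Consider a continuous curve of flat points.*

1. *In the one-well case, suppose that $j_i\ne0$ and that the curve stays in slab $i$ and joins its two faces. Then it starts with $|s|\le1$. It meets section $i$, and does so only in $\mathcal C_{ij_i}$.*
2. *In the two-well case, suppose that it starts at $t=t_1-5$ and ends at some $t\ge t_n+2$. Then it ends with $\|w\|\le1$. It ends with $|z|\le1$ if all tubes are broken, and with $|z-Z-50|\le1$ otherwise.*

*Proof.* In both parts the endpoints are bare, and the curve starts with $|s|\le1$ by Lemma 3.5. The function $t-t_i-\cos\nu s$ has opposite signs at the two endpoints, so the curve meets section $i$. In part 2 this holds for every $i$.

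For part 1, points of the slab with $s=s_{j_i}$ are bare and hence not flat. So $s<s_{j_i}$ throughout, and Lemma 3.6 gives the claim.

For part 2, suppose first that all tubes are broken. Choose a continuous function $\bar s:\mathbb R\to[10,\ell-10]$ with $\bar s(t)=s_{j_i}$ on slab $i$. Points with $s=\bar s(t)$ are bare and not flat. Thus $s<\bar s(t)$ throughout, and the curve ends with $|s|\le1$.

Suppose next that tube $i$ is intact. At the last meeting with section $i$, Lemma 3.6 gives $s>\ell+40$. Afterwards $t\ge t_i-1$, so $\sigma(t)=1$ and points with $s=\ell+40$ are not flat. The curve therefore ends with $|s-\ell-50|\le1$. ∎

### 3.3 The Query Lower Bound

Changing $j_i$ from $0$ to $j$ alters $H$ only on a compact subset of $\mathcal C_{ij}$. Say that an algorithm *finds break $i$* if it queries a point of $\mathcal C_{ij_i}$.

**Lemma 3.8.** *Let $j_1,\dots,j_n$ be independent and uniform on $[N]$. An algorithm making at most $nN/256$ queries to $H$ finds at most $n/8$ breaks in expectation.*

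*Proof.* At most $n/16$ slabs receive more than $N/16$ queries.

Now fix $i$, the other indices and the random bits. Run the algorithm with $j_i=0$, and record the cells containing its first $N/16$ queries in slab $i$. The true run agrees with this run until it finds break $i$. If it does so within its first $N/16$ queries in that slab, then $\mathcal C_{ij_i}$ is a recorded cell. This has probability at most $1/16$.

The expected total is therefore at most $n/16+n/16$. ∎

*Proof of Theorem 3.1.* Take the two-well function with $n=\kappa$, $T=16(G+1)Y$ and $t_i=T+5i$. Note that $t_n+2\le2T-1$. Define

$$f(t,y)=H(t,y)+(G+1)\,u(t-2T). \tag{3.3}$$

The family consists of all choices of $j_1,\dots,j_n$. Let $\lambda_{\max}$ be $1$ plus an absolute bound on $\|\nabla^2f\|$, so that $F_{\lambda_{\max}}$ is strongly convex.

*Stationary points.* If $\|\nabla f\|\le1/8$, the $t$-component forces $|t-2T|<1$. There $f=U_1(y)+(G+1)u(t-2T)$. So the local minimizers are
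$$x_A=(2T,0,0),\qquad x_B=(2T,Z+50,0).$$

*Outward gradients.* We have
$$(G+1)\,t\,\zeta(t-2T)\ge|t|-CT,\qquad z\zeta(z)\ge|z|-1,\qquad \frac{\|w\|^2}{\sqrt{1+\|w\|^2}}\ge\|w\|-1 .$$
The remaining terms of $\langle\nabla f,x\rangle$ come from $\sigma$ and from the tubes. Each is a bounded derivative times a block of coordinates that is $O(T)$ wherever that derivative is nonzero. Hence $\langle\nabla F_\lambda(x),x\rangle\ge\|x\|-C\kappa$ for all $\lambda\ge0$.

*Destinations.* At a $1/8$-stationary point of $F_\lambda$, the $t$-component gives $\lambda t\le2G+2$. A $1/8$-accurate continuous path thus starts with $t<T$, and it ends with $|t-2T|<1$.

From its last visit to $t=T$ onward, we have $\lambda\le1/(8Y)$. These points are flat by Lemma 3.5. By Proposition 3.7, the path ends within distance $2$ of $x_A$ if all tubes are broken, and within distance $2$ of $x_B$ otherwise. Also $\|x_A-x_B\|\ge50$.

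*Queries.* Consider an algorithm making at most $nN/256=2\kappa^d$ queries. Draw $f$ as in Lemma 3.8. Obtain $f'$ from it by setting $j_I=0$ for an independent uniform $I\in[n]$. The two functions have different destinations.

With the same random bits, the runs on $f$ and $f'$ coincide unless the run on $f$ finds break $I$. That run is independent of $I$, so this has probability at most $1/8$. The two error probabilities therefore sum to at least $7/8$, and the error exceeds $1/3$ on some member of the family.

*Scaling.* For $h>0$, replace

$$f(x)\ \text{ by }\ 8\epsilon h\,f(x/h),\qquad \lambda\ \text{ by }\ 8\epsilon\lambda/h. \tag{3.4}$$

Since $\Omega$ is a quadratic form, $F_\lambda(x)$ becomes $8\epsilon hF_\lambda(x/h)$. Accuracy $1/8$ becomes accuracy $\epsilon$. The $p$th derivative is now $C\epsilon h^{-p}$-Lipschitz, and $\|\nabla^2f\|\le C\epsilon/h$. Gradients point outward beyond radius $C\kappa h$.

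Take $h=C_1\max\{r,\epsilon/\rho\}$ with $C_1\ge1$ large. Then take $\kappa=\lceil cK_\rho\rceil$ with $c$ small. All requirements hold. ∎

*Proof of Theorem 3.2.* Use (3.3) with one well and every $j_i=N$. Then $f$ is coercive, and $x_A$ is its only stationary point. Let $\|a\|\le Y$.

Both $f$ and $\nabla f$ are $C$-Lipschitz, so $f(a)-f(x_A)\le C\kappa$. Each gradient step of size $1/C$ lowers $f$ by a constant while $\|\nabla f\|>1/8$. This gives the bound $C\kappa$ on the number of steps.

On a curve of exact solutions, $\lambda(t-Y)\le2G+1$. So the curve starts with $t<T$, and it ends at $x_A$. For $t\ge T$ we have $\lambda\le1/(8Y)$ and $\|\nabla_yH+\lambda y\|\le\lambda\|a\|\le1/8$. These points are flat.

The curve crosses every slab. By Proposition 3.7, in each slab $s$ rises from at most $1$ to more than $s_N-1$. Since $\|\nabla s\|\le2$, the total length is at least $nN\ge\kappa^d$.

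Finally, rescale as above. Then $hY\ge cR$ and $h\kappa^d\ge r(cK)^d$. ∎

## 4 Paths with Jumps

Once jumps are allowed, the relevant scale is the range of the objective.

**Assumption 4.1.** If $F_{\lambda'}(x)\le F_{\lambda'}(0)$ for some $\lambda'\in\Lambda$, then $|F_\lambda(x)-F_\lambda(0)|\le\Delta$ for every $\lambda\in\Lambda$.

For example, if $f,\Omega\ge0$ and $\lambda_{\min}>0$, this holds with $\Delta=(\lambda_{\max}/\lambda_{\min})F_{\lambda_{\max}}(0)$.

**Theorem 4.2.** *Let $p\in\{1,2\}$, and suppose Assumptions 2.2 and 4.1 hold. In every dimension, Algorithm 4.1 makes $O(1+Q^{3/2})$ queries and returns an $\epsilon$-accurate path with at most $18\sqrt Q$ jumps.*

**Theorem 4.3.** *For every $p\ge1$ there is $c>0$ with the following property. Let $d\ge3$ and $\Gamma\ge1$, and let $J\ge0$ be an integer with $2(J+1)^2\le cQ$. Let $\Omega(t,y)=\frac12(t^2+\|y\|^2/\Gamma)$. Then there are an interval $\Lambda\subset(0,\infty)$ and a finite family of smooth $f$ satisfying Assumptions 2.2 and 4.1, each of which has an $\epsilon$-accurate continuous path. A randomized algorithm that, for each $f$, returns an $\epsilon$-accurate path with at most $J$ jumps with probability at least $2/3$ needs more than*

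$$\Bigl(\frac{c\,\Gamma Q}{(J+1)^2}\Bigr)^{d-1}$$

*queries.*

For $\Gamma=1$ the penalty is the ridge penalty, and the bound is at least $2^{d-1}$. Letting $\Gamma$ grow shows more. Below the threshold, no bound in terms of $L$, $\Delta$, $\epsilon$ and $d$ alone is possible, even for $d=3$.

### 4.1 A Method with Few Jumps

An affine change of the parameter lets us assume $\Lambda=[0,1]$. Put

$$\bar r=\Bigl(\frac{\epsilon}{9L}\Bigr)^{1/p},\qquad \delta=L\bar r^{\,p+1},\qquad \mu=\frac{8\delta}{\bar r^2}.$$

Then $\Delta/\delta\le81Q$. Let $A_\lambda(x)=\nabla^2F_\lambda(x)$ if $p=2$, and $A_\lambda(x)=0$ if $p=1$. Define

$$M_\lambda(x,\xi)=\nabla F_\lambda(x)^T\xi+\tfrac12\xi^TA_\lambda(x)\xi .$$

Call $x$ *stable at $\lambda$* if $M_\lambda(x,\xi)\ge-2\delta$ for all $\|\xi\|\le\bar r$. For the current set $X$ of queried points, write $V(\lambda)=\min_{x\in X}F_\lambda(x)$.

**Algorithm 4.1.** A path with few jumps.

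1. Query the origin and set $X=\{0\}$.
2. While some $x\in X$ and $\lambda\in\Lambda$ satisfy $F_\lambda(x)\le V(\lambda)+\delta$ with $x$ not stable at $\lambda$: choose $\|\xi\|\le\bar r$ with $M_\lambda(x,\xi)<-2\delta$, query $x+\xi$, and add it to $X$.
3. Set $\lambda_0=0$. While $\lambda_i<1$: choose $x_i\in X$ attaining $V(\lambda_i)$, and let $\lambda_{i+1}$ be the largest $\lambda\le1$ with $F_\lambda(x_i)\le V(\lambda)+\delta$.
4. On each $[\lambda_i,\lambda_{i+1}]$, return the arc $\hat x(\lambda)=x_i-(A_\lambda(x_i)+\mu I)^{-1}\nabla F_\lambda(x_i)$.

For fixed $x$, the parameters with $F_\lambda(x)\le V(\lambda)+\delta$ form an interval, and so do those at which $x$ is stable. The test in step 2 therefore needs only two trust-region subproblems per point.

**Lemma 4.4.** *If $x$ is stable at $\lambda$, then $A_\lambda(x)+\mu I\succ0$, and $\xi=-(A_\lambda(x)+\mu I)^{-1}\nabla F_\lambda(x)$ satisfies $\|\nabla F_\lambda(x+\xi)\|\le\epsilon$.*

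*Proof.* Averaging the stability inequality over opposite vectors of norm $\bar r$ gives $A_\lambda(x)\succeq-(\mu/2)I$. So $M_\lambda(x,\cdot)+\frac\mu2\|\cdot\|^2$ is strongly convex. It vanishes at the origin and is at least $2\delta$ on the sphere of radius $\bar r$. Its minimizer $\xi$ therefore has norm below $\bar r$. Taylor's formula gives $\|\nabla F_\lambda(x+\xi)\|\le\mu\bar r+L\bar r^{\,p}=\epsilon$. ∎

*Proof of Theorem 4.2.* The Taylor error in value is at most $\delta/2$. A point added in step 2 therefore satisfies

$$F_\lambda(x+\xi)<V(\lambda)-\delta/2\le F_\lambda(0)-\delta/2 . \tag{4.1}$$

So Assumption 4.1 applies to every point of $X$. Also $\delta/2\le\Delta$ if any point is added.

*Queries.* Associate with $x\in X$ the planar disc of radius $\Delta$ centered at
$$\bigl(F_0(x)-F_0(0),\ F_1(x)-F_1(0)\bigr)\in[-\Delta,\Delta]^2 .$$
By (4.1), each new disc extends at least $\delta/2$ beyond all earlier discs in the direction $-(1-\lambda,\lambda)$. It adds a cap of area at least $(\delta/2)^{3/2}\Delta^{1/2}$ to their union. The union has area at most $16\Delta^2$. So at most $46(\Delta/\delta)^{3/2}$ points are added.

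*Accuracy.* The function $F_\lambda(x_i)-V(\lambda)$ is convex in $\lambda$, so it is at most $\delta$ on $[\lambda_i,\lambda_{i+1}]$. Since step 2 has ended, $x_i$ is stable on this interval. By Lemma 4.4, the returned arc is continuous and $\epsilon$-accurate.

*Jumps.* If $\lambda_{i+1}<1$, then $F_\lambda(x_i)-F_\lambda(x_{i+1})$ is nonpositive at $\lambda_i$ and equals $\delta$ at $\lambda_{i+1}$. Thus
$$(\lambda_{i+1}-\lambda_i)\bigl(\Omega(x_i)-\Omega(x_{i+1})\bigr)\ge\delta .$$
The first factors sum to at most $1$. The second factors sum to at most $4\Delta$, because $|\Omega(x)-\Omega(0)|\le2\Delta$ on $X$. By the Cauchy–Schwarz inequality, there are at most $2\sqrt{\Delta/\delta}\le18\sqrt Q$ such indices. ∎

### 4.2 Lower Bound for Fewer Jumps

We now spread the tubes over disjoint ranges of $\lambda$, so that one jump can bypass only one tube.

*Proof of Theorem 4.3.* Set

$$\kappa=\Bigl\lceil\frac{c\Gamma Q}{(J+1)^2}\Bigr\rceil,\quad n=2(J+1),\quad \theta=\frac{\Gamma}{16Y},\quad D=\frac{G+4}{\theta},\quad T=4nD .$$

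Then $\theta\le1$, since $Y\ge\kappa\ge2\Gamma$. Divide $[T/2,T]$ into $n$ intervals of length $2D$, with midpoints $t_i$. Take the one-well function $H$ with all tubes broken, and put

$$f(t,y)=H(t,y)-\theta Tt,\qquad \Lambda=[\theta,2\theta].$$

*Assumptions.* We have $H\ge-C$ and $H(0)=1$. If $F_{\lambda'}(x)\le F_{\lambda'}(0)$, then $\theta\Omega(x)\le\theta T\sqrt{2\Omega(x)}+C$, so $\Omega(x)\le CT^2$. Hence, for all $\lambda\in\Lambda$,
$$|F_\lambda(x)-F_\lambda(0)|\le C\theta T^2\le Cn^2\kappa/\Gamma\le C'cQ,$$
where $C'$ does not depend on $c$.

The scaling (3.4) with $h=C_1r$ gives Assumption 2.2. It turns the last bound into $8C_1C'c\Delta$, which is at most $\Delta$ for small $c$.

Since $\nabla f$ is bounded and $\lambda_{\min}>0$, Assumption 2.3 holds for some radius. So a continuous path exists by Proposition 2.4. We return to the unscaled problem.

*Crossings.* Consider a $1/8$-accurate path with at most $J$ jumps. Since $\lambda/\Gamma\le1/(8Y)$, all its points are flat. The $t$-component of the gradient gives

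$$|t-\theta T/\lambda|\le(G+1)/\theta\le D-3 . \tag{4.2}$$

The intervals $\Lambda_i=\{\lambda:|\theta T/\lambda-t_i|\le D\}$ have disjoint interiors and cover $\Lambda$. If no single arc covers $\Lambda_i$, then the $\lambda$-range of some arc has its right endpoint in the interior of $\Lambda_i$. So at least $n-(J+1)=n/2$ of these intervals are each covered by a single arc.

By (4.2), an arc covering $\Lambda_i$ reaches both $t\le t_i-3$ and $t\ge t_i+3$. It thus contains a piece inside slab $i$ that joins the two faces. By Proposition 3.7, every such piece meets section $i$, and does so only in $\mathcal C_{ij_i}$.

*Queries.* Take an algorithm making at most $n\kappa^{d-1}$ queries. The slabs and sections do not depend on the hidden indices, so we can extend it as follows. For each $i$, if the output has a piece as above that meets section $i$, query one meeting point.

The extended algorithm makes at most $2n\kappa^{d-1}=nN/256$ queries. It finds at least $n/2$ breaks whenever the output is correct. By Lemma 3.8 and Markov's inequality, this has probability at most $1/4$ for uniform indices. ∎

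## 5 Conclusion

Without convexity, following approximate stationary points in dimension $d\ge3$ has the worst-case cost of exhaustive search, up to a constant in the base. For Lipschitz gradients or Hessians, a dimension-free polynomial bound returns when the number of jumps reaches order $\sqrt Q$, and not before.

We have not shown that this threshold is attained for $p\ge3$, or that the query count in Theorem 4.2 is optimal. The constants in the lower bounds are not optimized.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.4

Let $k=d-2$. Call a polygonal curve $P$, parametrized by arc length, *$b$-regular* if its edges have length at least $b$ and

$$\|P(s)-P(s')\|\ge b\min\{|s-s'|,1\}\qquad\text{for all }s,s'. \tag{A.1}$$

**Step 1: a long polygon.** For an absolute constant $b\in(0,1)$, we construct a $b$-regular polygon in $\mathbb R^k$ that starts at the origin, stays within radius $2\kappa$, and has length at least $b\kappa^k$. For $k=1$, take $[0,\kappa]$. For $k=2$, traverse the rows of $\{0,\dots,\kappa\}^2$ in alternating directions.

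Let $k\ge3$. Take a maximal $1$-separated subset of the ball of radius $\kappa$ that contains the origin. It has at least $\kappa^k$ points. Joining points at distance at most $2$ gives a connected graph, because the open unit balls around them cover the ball. The degrees are less than $5^k$. A depth-first tour of a spanning tree gives a walk $a_0=0,a_1,\dots,a_M$ with $M\ge\kappa^k$ that visits each point at most $5^k$ times.

We choose vertices $c_0=0$ and $c_i$ within distance $1$ of $a_i$, in order. The edge $e_i=[c_{i-1},c_i]$ has length at most $4$ and lies within distance $3$ of $a_i$.

Call an earlier edge $e_j$ *near* if $\|a_j-a_i\|\le7$. There are at most $75^k$ near edges, and all other earlier edges are at distance at least $1$ from $e_i$. For each near edge, take a two-dimensional affine plane containing it and $c_{i-1}$. For $i=1$, take any plane through $c_0$.

The points within distance $\eta$ of a plane occupy at most a fraction $\frac k2\eta^{k-2}$ of a unit ball. Since $k\le3(k-2)$,
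$$75^k\cdot\tfrac k2\,\eta^{k-2}\le(150^3\eta)^{k-2}<1\qquad\text{for }\eta=10^{-7}.$$
So we can choose $c_i$ at distance at least $\eta$ from all these planes.

It follows that $e_i$ has length at least $\eta$, and that $c_i$ is at distance at least $\eta$ from all earlier edges. The angle between $e_{i-1}$ and $e_i$ has sine at least $\eta/4$.

For a near edge $e_j$ with $j\le i-2$ and for $\tau\in[0,1]$, the point $(1-\tau)c_{i-1}+\tau c_i$ is at distance at least
$$\max\{\tau\eta,\ \eta-4\tau\}\ge\eta^2/8$$
from $e_j$. These bounds give (A.1) and the required length.

**Step 2: layers.** In $\mathbb R\times\mathbb R^k$, ascend the $z$-axis from $-\infty$ to height $1$. Traverse the polygon, rise by $1$, traverse it backward, rise by $1$, and continue in this way. After $2\kappa$ layers the curve is back on the axis. Let it ascend to $+\infty$.

If two points differ in height by at least $1$, then (A.1) is immediate. Otherwise the arc between them meets at most one layer. Its length is then the height difference plus the length of a subarc of the polygon. So the new curve is regular with half the constant, which we again call $b$. Its length between heights $0$ and $2\kappa+1$ is at least $b\kappa^{k+1}$.

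**Step 3: smoothing.** Convolve the curve with an even smooth probability density supported in $[-b^2/16,b^2/16]$.

If $|s-s'|\le b/2$, the new chord is $s-s'$ times a convex combination of two consecutive unit edge directions $e,e'$. Such a combination has norm at least $\|e+e'\|/2$, which is at least $b$ by (A.1). If $|s-s'|\ge b/2$, the chord changes by at most $b^2/8$.

Hence the speed lies in $[b,1]$, and (A.1) holds with $b/2$. The inequality persists after reparametrizing by arc length. Derivatives of each positive order are bounded by absolute constants, and the height is still nondecreasing.

Dilate by a large absolute constant $\Theta$ to obtain $\gamma$, parametrized by arc length with $\gamma(0)=0$. Put $Z=\Theta(2\kappa+1)$, and define $\ell$ by $\gamma(\ell)=(Z,0)$. For large $\Theta$, part 1 and the bound on $\ell$ hold. Moreover,
$$\|\gamma''\|\le C/\Theta,\qquad \|\gamma(s)-\gamma(s')\|\ge\tfrac b2\min\{|s-s'|,\Theta\}.$$

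**Step 4: tube coordinates.** A nearest point on the curve gives a representation $y=\gamma(s)+v$ with $v\perp\gamma'(s)$.

Suppose that $y$ is within distance $5$ of both $\gamma(s)$ and $\gamma(s')$. For large $\Theta$, this forces $|s-s'|\le20/b$. Between these parameters, the second derivative of $\frac12\|y-\gamma(\cdot)\|^2$ is $1-\langle y-\gamma,\gamma''\rangle$, which lies in $[\frac12,\frac32]$ for large $\Theta$. The representation is therefore unique.

The implicit function theorem, applied to $\langle y-\gamma(s),\gamma'(s)\rangle=0$, gives

$$\nabla s=\frac{\gamma'(s)}{1-\langle v,\gamma''(s)\rangle}.$$

Differentiating this identity and $v=y-\gamma(s)$ repeatedly bounds all derivatives of $s$ and $v$ in operator norm, independently of $d$ and $\kappa$. Finally, $\nabla(\frac12q^2)=v$ because $v\perp\gamma'(s)$. This proves parts 2 and 3. ∎
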